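# WHY THE LAST ITERATE OF DP "LOCAL" SGD CONVERGES – A SHORT PROOF BY MOREAU ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Why DP "Local" SGD*: the last-iterate utility bound for Differentially-Private Local SGD (DP-LSGD) on smooth convex losses with unbounded gradients. The proof rests on two facts: a) a whole phase of clipped local steps acts as one noisy approximate-subgradient step; b) such a step barely increases a Moreau envelope of the loss, provided the envelope's parameter shrinks no faster than clipping allows. We need no virtual averaged iterates, consensus recursion, bound on the distance to the optimum, or suffix averaging. The resulting bound has explicit constants, and its privacy term is smaller than the original by a factor of $K$, the number of local steps.

## 1 INTRODUCTION

*Local SGD* takes several gradient steps between aggregations, and *Differential Privacy (DP)* charges for each aggregation that is released. Anonymous (n.d.), called *the source* below, combines the two in DP-LSGD. Every sampled datapoint runs $K$ gradient steps, and the resulting updates are clipped, averaged and perturbed. Theorem 1 of the source bounds the excess loss of the final model by an optimization term, a clipping bias and a privacy term. Two obstacles make that theorem difficult.

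**Last Iterate with Unbounded Gradients**: The error of a phase grows with the gradient at its starting point. To control it, the source follows virtual averages through all $TK$ local steps. It bounds their disagreement and their distance to the optimum by separate inductions, and then compares suffix averages. The argument occupies its Appendix D and draws on its Appendix B (Lemmas 2–7 in all).

**Random Progress under Clipping**: Clipping shortens each step by a random factor, which is controlled only in expectation and depends on the current loss. Between its (78) and (80), the source replaces this factor by a lower bound on its mean, inside the expectation of a product with the loss. That step is not justified, and a complete proof has to deal with the dependence (see Section 4).

Our contributions are as follows.

**Contribution 1: One Inequality per Phase.** We work only with released iterates. Two elementary estimates, on the mean and on the noise of a phase, give one inequality that telescopes directly to the last iterate.

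**Contribution 2: Clipping Controlled in Expectation.** We keep the source's unconditional second-moment assumption on clipping. An adaptive envelope parameter and the Cauchy–Schwarz inequality handle the dependence.

**Contribution 3: A Sharper Bound.** The privacy term improves by a factor of $K$, and the condition $K^2=O(nq)$ weakens to $K=O(nq)$.

### 1.1 Related Works

**Last-Iterate Analysis of SGD**: The source builds on the suffix averaging of Shamir & Zhang (2013). Later proofs use a moving comparator (Zamani & Glineur, 2025; Liu & Zhou, 2024), and Attia et al. (2025) and Garrigos et al. (2025) remove uniform variance bounds. The simplest approach we know, and the closest to ours, is a Moreau envelope with a shrinking parameter. Grimmer & Shen (2026, Section 2.1) identified it within their induction, and Condat & Richtárik (2026) made it the potential itself; see also Ou et al. (2026). Comparing an iterate with its proximal point goes back at least to Davis & Drusvyatskiy (2019). Condat & Richtárik treat unbiased gradients and predetermined steps, and set the parameter to twice the sum of the remaining steps. Under clipping that sum depends on the future, so we need a different schedule.

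**Analysis of Clipped and Local Updates**: Liu (2026) and Jiang et al. (2026) bound the last iterate of clipped SGD with thresholds chosen above the true gradient norm. Here the threshold is arbitrary, and we know no earlier proof of the theorem other than the source's. From the source we take the view of clipping as a per-sample rescaling whose bias is bounded through function similarity. Treating a gradient at a nearby point as an inexact gradient is standard (Devolder et al., 2014; Karimireddy et al., 2020). We also use the classical argument of Landau (1913) for bounding a derivative, the recursion of Lindley (1952), and the usual dyadic grid for an unknown scale. What we need from these ideas is proved below.

## 2 PRELIMINARIES

Let $F=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with a minimizer $w^*$.

**Definition 1** (Smoothness). *A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.*

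We use the textbook fact (Nesterov, 2018, Theorem 2.1.5) that a convex $\beta$-smooth $f$ satisfies, for all $x,y$,

$$
\begin{gathered}
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2,\\
\|\nabla f(y)-\nabla f(x)\|^2\le\beta\langle\nabla f(y)-\nabla f(x),y-x\rangle .
\end{gathered}\tag{1}
$$

**Definition 2** (Moreau Envelope). *For $\mu>0$, let $M_\mu(x)=\min_z\{F(z)+\|x-z\|^2/(2\mu)\}$. The unique minimizer $z$ is the proximal point of $x$, and it satisfies $\nabla F(z)=(x-z)/\mu$.*

**Algorithm 1** (DP-LSGD). The inputs are an initial point $x_0$, step size $\eta$, sampling rate $q$, clipping threshold $c$, noise level $\sigma$ and integers $K,T\ge1$. For $t=0,\dots,T-1$:

1. Include each index $i$ in the batch $S_t$ independently with probability $q$.
2. From $y_{i,0}=x_t$, run $y_{i,k+1}=y_{i,k}-\eta\nabla f_i(y_{i,k})$ for $K$ steps, and set $\Delta_i^{(t)}=y_{i,K}-x_t$.
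3. Draw an independent $Q_t\sim\mathcal N(0,\sigma^2I_d)$ and release

$$
x_{t+1}=x_t+\frac1{nq}\sum_{i\in S_t}\min\Big\{1,\frac{c}{\|\Delta_i^{(t)}\|}\Big\}\Delta_i^{(t)}+Q_t. \tag{2}
$$

Our $x_t$ is the source's $\bar w^{(t)}$. For the analysis, $\Delta_i^{(t)}$ is defined for every $i$, sampled or not, and $c/0=\infty$. As in the source's theorem and proof, $\sigma$ is the noise level after division by $nq$. The source's calibration for $(\epsilon,\delta)$-DP, based on Abadi et al. (2016), is $\sigma=\tilde O\big(c\sqrt{T\log(1/\delta)}/(n\epsilon)\big)$. Our utility analysis holds for every $\sigma$.

## 3 UTILITY AND CLIPPING BIAS OF DP-LSGD

The following definition and assumptions are those of the source.

**Definition 3** (Incremental Norm). *Let $\Psi_i^{(t)}=\max\{0,\|\Delta_i^{(t)}\|-c\}$. Let $\mathcal B\ge0$ satisfy $\mathbb E\big[\frac1n\sum_i(\Psi_i^{(t)})^2\big]\le\mathcal B^2$ for every phase $t$, where the expectation is over the whole run.*

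**Assumption 1** (Bounded Variance). *For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\tau$.*

### 3.1 Utility of the Last Iterate in Convex Optimization

**Assumption 2** ($\gamma$ Similarity). *For all $x$ and $i$, $|f_i(x)-F(x)|\le\gamma$.*

**Theorem 1** (Last Iterate of DP-LSGD). *Let each $f_i$ be convex and $\beta$-smooth, and let Assumptions 1 and 2 hold. Suppose $nq\ge1$ and $\beta\eta K\le1/50$. Put $D=\|x_0-w^*\|$ and $\ell=1+\log_2T$. Then Algorithm 1 satisfies*

$$
\mathbb E[F(x_T)-F(w^*)]\le144\,\ell^2\left[\frac{c+\mathcal B}{c}\left(\frac{D^2}{\eta KT}+\Big(\frac{\eta K}{nq}+\beta\eta^2K^2\Big)\tau+\frac{\sigma^2d}{\eta K}\right)+\frac{\gamma\mathcal B}{c}\right].\tag{3}
$$

*In particular, take $\eta=\Theta(1/\sqrt{TK})$, $K=O(nq)$ and $\sigma=\tilde O\big(c\sqrt{T\log(1/\delta)}/(n\epsilon)\big)$, and treat $\beta$ as a constant. Then the expected excess loss is*

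$$
\tilde O\Bigg(\underbrace{\frac{c+\mathcal B}{c}\Big(\frac{D^2}{\sqrt{TK}}+\Big(\frac1{\sqrt{TK}}+\frac KT\Big)\tau\Big)}_{(A)}+\underbrace{\frac{\gamma\mathcal B}{c}}_{(B)}+\underbrace{\frac{c+\mathcal B}{c}\cdot\frac{T^{3/2}K^{-1/2}\log(1/\delta)\,dc^2}{n^2\epsilon^2}}_{(C)}\Bigg).\tag{4}
$$

Appendix A contains the complete proof, which has three steps.

i). The mean update of a phase follows an approximate subgradient of $aF$, where $a\in(0,1]$ is the average clipping factor.

ii). Comparing the iterate with its proximal point yields two gains. One absorbs every error proportional to $\|\nabla F\|^2$, so no a priori bound on the iterates is needed. The other lets us lower the envelope parameter by $\eta Ka$.

iii). We lower the parameter along a linear schedule, falling behind only when clipping forces us to. For a suitable slope the parameter ends below $2/\beta$, where the envelope is comparable to the loss. The slope depends on the run, and Cauchy–Schwarz pays for choosing it afterwards.

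Terms (A) and (B) are exactly those of the source. Its term (C) has $K^{1/2}$ in place of $K^{-1/2}$, so (4) implies its bound.

Our two side conditions are also used in the source's proof. It assumes $q\ge1/n$ after its (41), a sufficiently small $\eta=o(1/K)$ in its Lemma 7, and $K=O(T)$ after its (90). Its step size $O(1/\sqrt{TK})$ must be read as $\Theta(1/\sqrt{TK})$, since $\eta\to0$ makes no progress. With a small enough constant in $\eta$, Theorem 1 covers every $K=O(T)$, including the regime $K=\Theta(T)$ behind the source's $1/T$ rate.

## 4 ROLE OF THE NOISE LAW AND THE LOCAL STEP SIZE

The source specifies Gaussian noise in its Algorithm 1 and bounds $\eta K$ in its proof. The wording of its theorem mentions only the mean and variance of the noise, and omits the bound on $\eta K$. The examples below show that its conclusion fails if either requirement is simply dropped. They are not needed for the proof. Both use $d=q=1$, $f_i(x)=x^2/2$ and fixed $(\epsilon,\delta)$, so any $\gamma,\tau>0$ are admissible.

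**Mean and Variance Alone Do Not Suffice**: Take $K=c=\gamma=\tau=1$, $x_0=0$ and $\eta=T^{-1/2}$, with $T$ large. Let $Q_t$ be a standard Gaussian plus an independent jump, equal to $\pm2T$ with probability $1/(8T^2)$ each and to $0$ otherwise. Then $\sigma^2=2$, and the Gaussian part already provides privacy for a suitable $n=\Theta(\sqrt T)$.

A clipped step does not increase $|x|$, so $\mathbb Ex_t^2\le2T$. Since $\Psi_i^{(t)}\le\eta|x_t|$, we may take $\mathcal B^2=2$, and the source's bound would be $\tilde O(\sqrt T)$. However, with probability at least $1/(16T)$ exactly one jump occurs and the sum of the Gaussians has the same sign. Each clipped step has length at most $1$, so on this event $|x_T|\ge T$. Hence $\mathbb EF(x_T)\ge T/32$.

**The Product $\eta K$ Cannot Be Arbitrary**: Use Gaussian noise and take $T=1$, $x_0=1$, $c=\mathcal B=1/2$, $n=K^2$, $\eta=K^{-1/2}$ and $\gamma=\tau=K^{-2}$. The source's bound would be $\tilde O(K^{-1/2})$. Clipping forces $\mathbb Ex_1\ge1/2$, so $\mathbb EF(x_1)\ge1/8$ for every $K$.

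**Remark 1.** *Our proof uses only that the $Q_t$ are independent and centered, with $\mathbb E\|Q_t\|^2\le\sigma^2d$ and $\mathbb E\|Q_t\|^4\le3(\sigma^2d)^2$. After enlarging $\sigma$ by a constant factor, it covers any noise of bounded kurtosis, including Laplace noise.*

## 5 CONCLUSION AND PROSPECTS

The last-iterate guarantee of DP-LSGD follows from one envelope inequality per release. The local solver enters only through Lemmas 1 and 2, so any other solver satisfying those estimates has the same guarantee.

**Limitations**: We have not optimized the constants or the factor $\ell^2$. We do not address the source's separate results on non-convex and strongly convex losses.

## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

Anonymous. Why DP "local" SGD – faster convergence in less composition with clipping bias reduction. Manuscript under double-blind review, n.d.

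A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

W. Jiang, H. Bai, and Z. Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.

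S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society*, 1913.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 1952.

Z. Liu. On the last-iterate convergence of clipped gradient methods. arXiv:2610.21026, 2026.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

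M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.

## A PROOF OF THEOREM 1: LAST ITERATE OF DP-LSGD

### A.1 Main Proof

Subtract a common constant from the $f_i$ so that $F(w^*)=0$. Then $F\ge0$ and $M_\mu\ge0$. Put

$$
s=\eta K\le\frac1{50\beta},\qquad b=nq\ge1,\qquad \rho=\frac{\mathcal B}{c},\qquad R=2\beta s^2\tau+\frac{9s\tau}{b}+\frac{5\sigma^2d}{s}.
$$

For a real random variable $Y$, write $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$.

**One phase.** Consider a phase started from a fixed point $x$, and define

$$
g_i=\frac1K\sum_{k=0}^{K-1}\nabla f_i(y_{i,k}),\qquad \alpha_i=\min\Big\{1,\frac{c}{s\|g_i\|}\Big\}=\frac{c}{c+\Psi_i},
$$

$$
a=\frac1n\sum_i\alpha_i,\qquad v=\frac1n\sum_i\alpha_ig_i,\qquad G=\|\nabla F(x)\|.
$$

With independent Bernoulli$(q)$ variables $\xi_i$, the update (2) reads

$$
x^+=x-sv+\zeta,\qquad \zeta=Q+\sum_i\zeta_i,\qquad \zeta_i=\frac sb(q-\xi_i)\alpha_ig_i .
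$$

The first two lemmas describe the mean direction $v$ and the centered noise $\zeta$.

**Lemma 1.** *Let $e=2\gamma(1-a)+\beta s^2(aG^2+\tau)$. Then*

$$
\langle v,x-u\rangle\ge a\big(F(x)-F(u)\big)-e\quad\text{for all }u,\qquad\text{and}\qquad\|v\|^2\le4aG^2+4\beta e .
$$

**Lemma 2.** *Let $\tau_1=\tau/b$ and $\tau_2=4\beta\gamma$. For $p\in\{1,2\}$,*

$$
N_p:=\big(\mathbb E\|\zeta\|^{2p}\big)^{1/p}\le6s^2(aG^2+\tau_p)+3\sigma^2d .
$$

Together they give the inequality that we telescope.

**Lemma 3.** *Let $\Gamma_1=3\gamma(1-a)$ and $\Gamma_2=4\gamma$. If $\mu\ge1/\beta$ and $\mu'\ge\mu-sa$, then for $p\in\{1,2\}$,*

$$
\|M_{\mu'}(x^+)\|_{L^p}\le M_\mu(x)+\frac{s}{\mu'}(R+\Gamma_p).
$$

**Telescoping.** Let $a_t$ be the value of $a$ at $x_t$, and let $\psi_t=\frac1{nc}\sum_i\Psi_i^{(t)}$. Jensen's inequality gives

$$
\mathbb E\psi_t^2\le\rho^2,\qquad a_t\ge\frac1{1+\psi_t},\qquad\text{and hence}\qquad\mathbb E(1-a_t)\le\mathbb E\psi_t\le\rho.\tag{5}
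$$

For a fixed $\lambda\ge1$, define

$$
\mu_0=\frac1\beta+\frac{sT}{\lambda},\qquad \mu_{t+1}=\max\Big\{\mu_t-sa_t,\ \frac1\beta+\frac{s(T-t-1)}{\lambda}\Big\},\qquad Z_\lambda=\frac{M_{\mu_T}(x_T)}{\lambda}.\tag{6}
$$

Both $\mu_t$ and $\mu_{t+1}$ are determined by $x_0,\dots,x_t$, so Lemma 3 applies conditionally on these iterates. Since $1/\beta\ge s/\lambda$, we have $s/\mu_{t+1}\le\lambda/(T-t)$. Taking $L^p$ norms of the conditional bound gives

$$
\|M_{\mu_{t+1}}(x_{t+1})\|_{L^p}\le\|M_{\mu_t}(x_t)\|_{L^p}+\frac{\lambda}{T-t}\cdot\begin{cases}R+3\gamma\rho,&p=1,\\ R+4\gamma,&p=2.\end{cases}
$$

Testing the envelope at $w^*$ gives $M_{\mu_0}(x_0)\le\lambda D^2/(2sT)$. Also $\sum_{t<T}1/(T-t)\le\ell$. Summing over $t$, and writing $A=D^2/(2sT)+\ell R$, we obtain

$$
\mathbb EZ_\lambda\le A+3\ell\gamma\rho,\qquad\|Z_\lambda\|_{L^2}\le A+4\ell\gamma.\tag{7}
$$

**From the envelope to the loss.** Let $X=\big(\sum_{t<T}\psi_t^2/(T-t)\big)^{1/2}$, so that $\mathbb EX^2\le\ell\rho^2$. We claim that on every run

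$$
F(x_T)\le4\lambda Z_\lambda\qquad\text{whenever }\lambda\ge\min\{1+X,T\}.\tag{8}
$$

Unrolling (6) gives

$$
\mu_T=\frac1\beta+s\max_{0\le j\le T}\ \sum_{t=j}^{T-1}\Big(\frac1\lambda-a_t\Big).
$$

If $\lambda\ge T$, each sum is at most $1$. Suppose instead that $\lambda\ge1+X$. For $j<T$, the mean of $\psi_j,\dots,\psi_{T-1}$ is at most their root mean square, which is at most $X$. By (5) and Jensen's inequality, the mean of $a_j,\dots,a_{T-1}$ is at least $1/(1+X)\ge1/\lambda$, so each sum is at most $0$.

In both cases $\mu_T\le2/\beta$. Let $z$ be the proximal point of $x_T$ for the parameter $\mu_T$. Since $\nabla F(z)=(x_T-z)/\mu_T$ and $F(z)\ge0$, (1) gives

$$
F(x_T)\le F(z)+(2+\beta\mu_T)\frac{\|x_T-z\|^2}{2\mu_T}\le4M_{\mu_T}(x_T),
$$

which proves (8).

**Choosing $\lambda$.** Let $\Lambda=\{2,4,\dots,2^{\lfloor\ell\rfloor}\}$. This set has at most $\ell$ elements, and its largest exceeds $T$. If $X\le1$, use (8) with $\lambda=2$. Otherwise use the smallest $\lambda\in\Lambda$ allowed in (8), which is at most $2(1+X)\le4X$. Thus on every run

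$$
F(x_T)\le8Z_2+16X\Big(\sum_{\lambda\in\Lambda}Z_\lambda^2\Big)^{1/2}.
$$

By Cauchy–Schwarz and (7),

$$
\mathbb EF(x_T)\le8(A+3\ell\gamma\rho)+16\ell\rho(A+4\ell\gamma)\le16\ell(1+\rho)A+88\ell^2\gamma\rho .
$$

Since $A\le9\ell\big(\frac{D^2}{sT}+(\frac sb+\beta s^2)\tau+\frac{\sigma^2d}{s}\big)$, this proves (3). For (4), substitute $s=\Theta(\sqrt{K/T})$ and the value of $\sigma$, and note that $s/b=O(1/\sqrt{TK})$ when $K=O(nq)$. ∎

### A.2 Proof of Lemma 1

A local step does not increase the gradient norm. Indeed, let $g$ and $g'$ be the gradients of $f_i$ before and after the step. The second line of (1) gives $\langle g'-g,g\rangle\le-\|g'-g\|^2/(\beta\eta)$, so

$$
\|g'\|^2-\|g\|^2\le\Big(1-\frac2{\beta\eta}\Big)\|g'-g\|^2\le0 .
$$

This yields the first two bounds below. The third follows from Assumption 1 and $\alpha_i\le1$:

$$
\|g_i\|\le\|\nabla f_i(x)\|,\qquad\|y_{i,k}-x\|\le s\|\nabla f_i(x)\|,\qquad\frac1n\sum_i\alpha_i\|\nabla f_i(x)\|^2\le2(aG^2+\tau).\tag{9}
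$$

Apply (1) at $y_{i,k}$ to bound $f_i(x)$ from above and $f_i(u)$ from below. Subtracting and averaging over $k$ gives

$$
\langle g_i,x-u\rangle\ge f_i(x)-f_i(u)-\frac{\beta s^2}{2}\|\nabla f_i(x)\|^2.\tag{10}
$$

Let $h_i=f_i-F$. Since $\sum_ih_i=0$ and $|h_i|\le\gamma$,

$$
\begin{aligned}
\frac1n\sum_i\alpha_i\big(f_i(x)-f_i(u)\big)&=a\big(F(x)-F(u)\big)-\frac1n\sum_i(1-\alpha_i)\big(h_i(x)-h_i(u)\big)\\
&\ge a\big(F(x)-F(u)\big)-2\gamma(1-a).
\end{aligned}
$$

Multiplying (10) by $\alpha_i/n$, summing over $i$ and using (9) proves the first claim.

For the second, take $u=x+v/\beta$ in the first claim and bound $F(u)-F(x)$ by (1):

$$
\|v\|^2\le aG\|v\|+\tfrac12\|v\|^2+\beta e\le aG^2+\tfrac34\|v\|^2+\beta e.\qquad∎
$$

### A.3 Proof of Lemma 2

For $p=1$, independence and (9) give $\mathbb E\|\zeta\|^2\le\frac{2s^2}{b}(aG^2+\tau)+\sigma^2d$. This suffices because $b\ge1$.

For $p=2$, smoothness of $f_i$ and convexity of $F$ show that $h_i=f_i-F$ satisfies

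$$
-2\gamma\le h_i\big(x-\nabla h_i(x)/\beta\big)-h_i(x)\le-\frac{\|\nabla h_i(x)\|^2}{2\beta}.
$$

By (9), every $\|g_i\|$ is therefore at most $U=G+2\sqrt{\beta\gamma}$. Hence $\|\alpha_ig_i\|\le\min\{U,c/s\}\le\alpha_jU$ for all $i$ and $j$. Averaging over $j$ gives $\|\alpha_ig_i\|\le aU$. For $m\in\{2,4\}$ we have $\mathbb E|\xi_i-q|^m\le q$, and so

$$
\sum_i\mathbb E\|\zeta_i\|^m\le b^{1-m}(saU)^m\le(saU)^m .
$$

Also $\mathbb E\|Q\|^4=\sigma^4d(d+2)\le3(\sigma^2d)^2$. In the expansion of $\mathbb E\|\zeta\|^4$, a term vanishes if one of the independent centered summands occurs in it exactly once. Bounding the three pairings by Cauchy–Schwarz gives

$$
\mathbb E\|\zeta\|^4\le3\big(\mathbb E\|\zeta\|^2\big)^2+\sum_i\mathbb E\|\zeta_i\|^4+\mathbb E\|Q\|^4\le6\big(s^2a^2U^2+\sigma^2d\big)^2 .
$$

Take square roots and use $a^2U^2\le2(aG^2+4\beta\gamma)$. ∎

### A.4 Proof of Lemma 3

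Let $z$ be the proximal point of $x$ for the parameter $\mu$, and let $r=\|x-z\|$. Test the envelope at $x-\nabla F(x)/(2\beta)$. By (1) and $\mu\ge1/\beta$, this gives $M_\mu(x)\le F(x)-G^2/(4\beta)$, that is,

$$
F(x)-F(z)\ge\frac{r^2}{2\mu}+\frac{G^2}{4\beta}.\tag{11}
$$

Put $y=x-sv-z$ and $P=2\mu'F(z)+\|y\|^2$. Expand $\|y\|^2$, and apply Lemma 1 with $u=z$ followed by (11):

$$
\|y\|^2\le\Big(1-\frac{sa}{\mu}\Big)r^2-\frac{saG^2}{2\beta}+2se+4s^2(aG^2+\beta e).
$$

Since $1-sa/\mu\le\mu'/\mu$ and $4\beta s\le1$,

$$
P\le2\mu'M_\mu(x)-\Big(\frac1{2\beta}-4s\Big)saG^2+3se.\tag{12}
$$

Testing the new envelope at the same point $z$ gives

$$
0\le2\mu'M_{\mu'}(x^+)\le P+2\langle y,\zeta\rangle+\|\zeta\|^2 .
$$

Because $\zeta$ is centered and $\|y\|^2\le P$,

$$
\mathbb E\big(P+2\langle y,\zeta\rangle\big)^2\le P^2+4PN_1\le(P+2N_1)^2 .
$$

The triangle inequality in $L^p$ and $N_1\le N_p$ now give $2\mu'\|M_{\mu'}(x^+)\|_{L^p}\le P+3N_p$ for $p\in\{1,2\}$.

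Insert (12), Lemma 2 and the value of $e$. The total coefficient of $saG^2/\beta$ is $-\frac12+22\beta s+3\beta^2s^2$, which is negative for $\beta s\le1/50$. Dropping that term and dividing by $2\mu'$ leaves

$$
\|M_{\mu'}(x^+)\|_{L^p}\le M_\mu(x)+\frac{s}{\mu'}\Big(3\gamma(1-a)+\frac32\beta s^2\tau+9s\tau_p+\frac{9\sigma^2d}{2s}\Big).
$$

For $p=1$ the bracket is at most $R+\Gamma_1$. For $p=2$ it is at most $R+\Gamma_2$, because $9s\tau_2=36\beta s\gamma\le\gamma$. ∎
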